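# The Strong Law of Large Numbers for Triangular Arrays Generated by a Nondeterministic Totally Positive Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a strictly stationary, ergodic, totally positive (MTP₂) sequence with a continuous marginal distribution, in which no nontrivial event $\{X_0>x\}$ is determined by the remote past. It is shown to be a random rearrangement of an i.i.d. sequence, the $j$-th term being moved by $o(j)$ places when its value stays away from the two ends of the distribution. Consequently, a triangular array of nonnegative functions of the sequence, with convergent means and a common support away from these ends, obeys the strong law if and only if it does so for independent observations. Under the usual tail condition on the kernel, a density estimator is therefore strongly consistent at interior continuity points for exactly the same vanishing bandwidths as in the independent case. No rate of decay of the covariances is assumed.

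**Key Words:** Strong law of large numbers, triangular array, association, total positivity, soft local times, kernel density estimation.

## 1 Introduction

Random variables are *associated* (Esary, Proschan and Walkup (1967)) if any two bounded, coordinatewise nondecreasing functions of finitely many of them are nonnegatively correlated. The standard sufficient condition is total positivity. Cut the range of each of $X_1,\dots,X_m$ into finitely many intervals, and replace each variable by the rank of the interval containing it. We call the result a *discretization*. The vector is *multivariate totally positive of order two* (MTP₂, or TP₂ when $m=2$) if the probability function $p$ of every discretization satisfies

$$p(\omega)p(\omega')\le p(\omega\vee\omega')\,p(\omega\wedge\omega'),\tag{1.1}$$

where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A sequence is MTP₂ if all its finite subfamilies are.

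A joint density satisfying (1.1) is sufficient (Karlin and Rinott (1980); Fallat et al. (2017), Proposition 3.2), but we do not require joint densities. Examples include Markov chains with TP₂ transition densities, such chains observed with i.i.d. log-concave noise, and Gaussian sequences whose inverse covariance matrices have nonpositive off-diagonal entries (Karlin and Rinott (1983)).

Strong consistency of kernel density estimators for independent observations was studied by Van Ryzin (1969), Deheuvels (1974) and Devroye (1983), among others. Results under association impose a rate of decay on the covariances; see Roussas (1991), Bagai and Prakasa Rao (1995) and Oliveira (2012). Ergodicity alone does not suffice (Györfi and Lugosi (1992), Adams and Nobel (1998)), and positive results for ergodic data, such as Györfi (1981), assume that conditional densities given the past exist.

Dewan and Prakasa Rao (1997) treated the independent and associated cases together through a strong law for triangular arrays. For independent observations their result allows bandwidths of order $n^{-a}$ with $0<a<1$, and kernels of unbounded variation. Under association it requires $a<1/4$, a differentiable kernel of bounded variation and exponentially decaying covariances. This raises the question of whether a qualitative form of positive dependence can remove the gap altogether.

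We show that total positivity does, for ergodic sequences that are nondeterministic in the sense of condition (N) below. Away from the ends of the marginal distribution, such a sequence is a slightly reordered i.i.d. sequence (Theorem 2.5). It therefore obeys the same strong laws there for nonnegative arrays (Theorem 2.6) and for density estimators (Theorem 3.1). Summable covariances imply (N), but so does a trivial tail σ-field, with no rate. The conclusions fail for general associated sequences. We also prove almost everywhere consistency for ergodic sequences with TP₂ pairs whose covariances tend to zero arbitrarily slowly, for compactly supported Riemann integrable kernels and $nh_n\ge(\log n)^3$ (Theorem 3.4).

The coupling uses the soft local times of Popov and Teixeira (2015). De Bernardini, Gallesco and Popov (2018) used that method to compare i.i.d. samples with Markov chains whose transition densities are Hölder continuous and close to the stationary density. Here the existence and regularity of the conditional densities have to be proved. This is done through a maximal inequality whose constant does not depend on the number of conditioning variables.

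## 2 SLLN for Arrays Generated by a Totally Positive Sequence

Let $\{X_n,n\in\mathbb Z\}$ be strictly stationary and MTP₂, with continuous marginal distribution function $F$. The variables $U_n=F(X_n)$ are uniform and MTP₂, and $X_n=F^{-1}(U_n)$ a.s. Put $\mathcal F_m=\sigma(U_j,j\le m)$ and $\mathcal T=\bigcap_m\mathcal F_m$. Call $[\alpha,\beta]$ an *interior interval* if $0<F(\alpha)\le F(\beta)<1$. Our condition is the following.

**(N)** The sequence is ergodic, and no event $\{U_0>u\}$ with $0<u<1$ coincides a.s. with an event of $\mathcal T$.

It holds whenever $\mathcal T$ is trivial, and in particular under strong mixing at any speed.

The letter $c$ stands for finite constants whose values may change. We use three standard properties of a probability function satisfying (1.1) on a finite product of chains.

**(P1)** $P(A)P(B)\le P(A\vee B)P(A\wedge B)$, where $A\vee B$ and $A\wedge B$ are the sets of joins and meets of a point of $A$ with a point of $B$ (Ahlswede and Daykin (1978)).

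**(P2)** The support is a sublattice, and two nondecreasing functions on it have nonnegative covariance (Fortuin, Kasteleyn and Ginibre (1971)).

**(P3)** The conditional probability of an increasing event, given some of the coordinates, is nondecreasing in their values wherever it is defined. This follows from (P1).

**Lemma 2.1:** *Let $P_0,\dots,P_M$ be probability functions on a finite product of chains $\Omega$ such that*

$$P_s(\omega)P_t(\omega')\le P_{s\wedge t}(\omega\wedge\omega')\,P_{s\vee t}(\omega\vee\omega')\tag{2.1}$$

*for all $s,t,\omega,\omega'$. Put $d(s,t)=-\log\sum_\omega\sqrt{P_s(\omega)P_t(\omega)}\in[0,\infty]$. Then*

$$d(s,t)+d(t,v)\le d(s,v)\qquad\text{for } s\le t\le v.\tag{2.2}$$

*If $D=d(0,M)\le1$, then, with an absolute constant $c$,*

$$\sum_\omega\Big[\max_tP_t(\omega)-\min_tP_t(\omega)\Big]\le c\sqrt D.\tag{2.3}$$

**Proof:** Let $r_t=\sqrt{P_t}$, let $S_t$ be its support, and let $E_t$ denote expectation under $P_t$. In the Euclidean norm of $\mathbb R^\Omega$,

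$$\|r_s-r_t\|^2=2\big(1-e^{-d(s,t)}\big)\le2d(s,t).$$

Fix $s\le t\le v$. First, $S_s\cap S_v\subset S_t$. Indeed, take $\omega\in S_s\cap S_v$ and any $\omega'\in S_t$. By (2.1), $\omega\vee\omega'\in S_t$, and by (2.1) again, $\omega=(\omega\vee\omega')\wedge\omega\in S_t$.

By (2.1), the ratio $\lambda=r_s/r_t$ is nonincreasing on $S_t$ and $\nu=r_v/r_t$ is nondecreasing. Since $P_t$ satisfies (1.1), (P2) gives

$$e^{-d(s,v)}=E_t(\lambda\nu)\le E_t\lambda\;E_t\nu=e^{-d(s,t)-d(t,v)}.$$

This is (2.2).

Let $e_{s,t,v}(\omega)$ be the distance from $r_t(\omega)$ to the interval with endpoints $r_s(\omega)$ and $r_v(\omega)$. It vanishes off $S_t$, while on $S_t$

$$e_{s,t,v}^4\le r_t^4\big[(1-\lambda)_+^2(1-\nu)_+^2+(\lambda-1)_+^2(\nu-1)_+^2\big].$$

In each product one factor is nondecreasing and the other is nonincreasing. By (P2) and (2.2),

$$\sum_{S_t}\frac{e_{s,t,v}^4}{r_t^2}\le E_t(1-\lambda)^2\,E_t(1-\nu)^2\le4d(s,t)d(t,v)\le d(s,v)^2.\tag{2.4}$$

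We now split the index block $[0,M]$ repeatedly. Given a block $[s,v]$ with $s<v$, let $t$ be the largest index in $[s,v-1]$ with $d(s,t)\le d(s,v)/2$. By (2.2), $d(t+1,v)\le d(s,v)/2$ as well. Replace the block by $[s,t]$ and $[t+1,v]$, and leave one-point blocks unchanged. After $k$ rounds there are at most $2^k$ blocks, each with $d(s,v)\le2^{-k}D$. Eventually all blocks are single points.

Let $w_k(\omega)$ be the difference between the largest and smallest values of $r_t(\omega)$ over the endpoints present after $k$ rounds. Let $e_k(\omega)$ be the largest of $e_{s,t,v}(\omega)$ and $e_{s,t+1,v}(\omega)$ over the splits in the next round, or zero if there are none. Then $w_{k+1}\le w_k+2e_k$.

Put $R=\max_tr_t$. By the Cauchy–Schwarz inequality and (2.4),

$$\|e_k\|^2\le\|R\|\Big(\sum_{R>0}e_k^4/R^2\Big)^{1/2}\le2^{(1-k)/2}D\,\|R\|.$$

Summing over $k$, we find that $w=\max_tr_t-\min_tr_t$ satisfies

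$$\|w\|\le\sqrt{2D}+c\sqrt{D\|R\|}.$$

Since $\|R\|\le1+\|w\|$ and $D\le1$, it follows that $\|R\|\le c$, and then that $\|w\|\le c\sqrt D$. The left side of (2.3) is at most $2\|R\|\,\|w\|$. ∎

**Remark 2.2:** The passage from (2.4) to (2.3) is modelled on the Chentsov-type fluctuation inequalities in Billingsley (1968, Section 12). Because the constant does not depend on $\Omega$, we may let $\omega$ approximate the entire past.

The next lemma passes from the remote past to the immediate past. Fix $u\in(0,1)$ and put $\sigma=1\{U_0>u\}$. For $S\subset\mathbb Z\setminus\{0\}$, the least probability of error in guessing $\sigma$ from $U_S=(U_j,j\in S)$ is

$$\operatorname{err}(S)=E\min\{P(\sigma=0\mid U_S),\,P(\sigma=1\mid U_S)\}.$$

**Lemma 2.3:** *For $k\notin S\cup\{0\}$ let $\kappa_k=P(U_0\le u<U_k)=P(U_k\le u<U_0)$. Then*

$$\operatorname{err}(S\cup\{k\})\ge\kappa_k\operatorname{err}(S).\tag{2.5}$$

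*Under (N), $\operatorname{err}(\{j\le-1\})>0$ for every $u\in(0,1)$.*

**Proof:** Let $\omega$ discretize finitely many $U_j$, $j\in S$. Let $t$ discretize $U_k$ in such a way that $\{U_k>u\}=\{t\ge t^*\}$ for some $t^*$. By (P3), an optimal rule based on $(\omega,t)$ guesses $1$ on an increasing set $A$, namely the upward closure of the set where $P(\sigma=1\mid\omega,t)>1/2$. Put $B=\{\omega:(\omega,t^*)\in A\}$.

The join of a point of $\{\omega\in B,\sigma=0\}$ and a point of $\{t\ge t^*,\sigma=0\}$ lies in $\{(\omega,t)\in A,\sigma=0\}$. The meet of a point of $\{\omega\notin B,\sigma=1\}$ and a point of $\{t<t^*,\sigma=1\}$ lies in $\{(\omega,t)\notin A,\sigma=1\}$. Thus (P1) gives

$$\kappa_kP(B,\sigma=0)\le P(A,\sigma=0),\qquad\kappa_kP(B^c,\sigma=1)\le P(A^c,\sigma=1).$$

Adding, the error of the rule $A$ is at least $\kappa_k\operatorname{err}(S)$. Refine the discretizations and exhaust $S$. Martingale convergence then gives (2.5).

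Under (N), reverse martingale convergence shows that $\operatorname{err}(\{j\le-m\})>0$ for some $m$. Also $\kappa_k>0$ for each $k<0$. Otherwise stationarity would give $\sigma=1\{U_{lk}>u\}$ a.s. for all $l\ge1$, contrary to (N). Now apply (2.5) $m-1$ times. ∎

**Lemma 2.4:** *Under (N), the conditional law of $U_0$ given $\mathcal F_{-1}$ has a jointly measurable density $q(s)=q(s;U_{-1},U_{-2},\dots)$ with the following property. Given $\varepsilon>0$, every compact $J\subset(0,1)$ is covered, apart from finitely many points, by finitely many nonrandom open intervals $G$, for each of which there are $\mathcal F_{-1}$-measurable variables $q_G^\pm\ge0$ such that*

$$q_G^-\le q(s)\le q_G^+\ \text{ for all }s\in G\text{ a.s.},\qquad1-\varepsilon\le Eq_G^-\le Eq_G^+\le1+\varepsilon.\tag{2.6}$$

**Proof:** Let $\mu$ be a regular version of the conditional law. Any fixed countable set is a.s. $\mu$-null. For intervals of positive length put

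$$Q_I=\mu(I)/|I|,\qquad d(I,I')=-\log E\sqrt{Q_IQ_{I'}}.$$

Take disjoint intervals $I_0<\dots<I_M$, and let $\omega$ be the dyadic discretization of $U_{-1},\dots,U_{-N}$ with mesh $2^{-N}$. The functions $P_t(\omega)=P(\omega\mid U_0\in I_t)$ satisfy (2.1). Moreover, $P_t(\omega)/P(\omega)=E(Q_{I_t}\mid\omega)$ converges to $Q_{I_t}$ in $L^1$ as $N\to\infty$. The numbers $d(s,t)$ of Lemma 2.1 therefore converge to $d(I_s,I_t)$, and by Jensen's inequality they do not exceed it. Hence (2.2) holds for ordered intervals, and

$$E\big[\max_tQ_{I_t}-\min_tQ_{I_t}\big]\le c\sqrt\delta\qquad\text{if }d(I_0,I_M)\le\delta\le1.\tag{2.7}$$

Choose $\delta\in(0,1]$ with $c\sqrt\delta\le\varepsilon$. Call an open interval $G$ *good* if $d(I,I')\le\delta$ for all $I<I'$ whose closures lie in $G$.

Fix $u\in(0,1)$. By Lemma 2.3, with positive probability $\mu$ charges both $(0,u)$ and $(u,1)$. So there are $a<u<b$ such that $d((0,a],[b,1))<\infty$.

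Some interval $(u,b')$ with $u<b'\le b$ is good. Otherwise we could choose infinitely many pairs $I<I'$ in $(u,b)$, each pair to the left of the preceding one and each with $d(I,I')>\delta$. By (2.2) this would force $d((0,a],[b,1))=\infty$. Likewise some $(a',u)$ is good. By compactness, finitely many good intervals and finitely many points cover $J$.

For a good $G$, consider the maximum and minimum of $Q_I$ over the half-open dyadic intervals of length $2^{-m}$ with closure in $G$. Each $Q_I$ is the average of the values on the two halves of $I$. The maximum therefore increases to a limit $q_G^+$ as $m\to\infty$, and the minimum decreases to a limit $q_G^-$. By (2.7) and monotone convergence,

$$E(q_G^+-q_G^-)\le\varepsilon,\qquad Eq_G^-\le1\le Eq_G^+.$$

Every open subset of $G$ is a disjoint union of dyadic intervals with closure in $G$. So on $G$ the measure $\mu$ is bounded by $q_G^+$ times Lebesgue measure. Exhausting $(0,1)$ by compact sets shows that $\mu$ is a.s. absolutely continuous, with a locally bounded density. Take $q(s)=\limsup_mQ_{I_m(s)}$, where $I_m(s)$ is the dyadic interval of length $2^{-m}$ containing $s$. This is a version of the density, and it satisfies (2.6). ∎

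**Theorem 2.5:** *Let $\{X_n\}$ be a strictly stationary MTP₂ sequence with continuous $F$, satisfying (N). It can be realized on one probability space with i.i.d. variables $Y_1,Y_2,\dots$ of distribution $F$ and a random permutation $\pi$ of the positive integers, so that a.s. the following hold for every interior interval $[\alpha,\beta]$.*

*(i) $X_j=Y_{\pi(j)}$ for all $j\ge1$, and $\pi(j)/j\to1$ as $j\to\infty$ through the indices with $X_j\in[\alpha,\beta]$.*

*(ii) For each $\varepsilon\in(0,1)$ there is an $n_0$ such that, for all $n\ge n_0$ and all functions $g\ge0$ vanishing off $[\alpha,\beta]$,*

$$\sum_{i\le(1-\varepsilon)n}g(Y_i)\le\sum_{j=1}^ng(X_j)\le\sum_{i\le(1+\varepsilon)n}g(Y_i).\tag{2.8}$$

**Proof:** Let $(V_i,\Gamma_i)$, with $\Gamma_1<\Gamma_2<\cdots$, be the points of a unit Poisson process on $(0,1)\times(0,\infty)$. The $V_i$ are i.i.d. uniform and $\Gamma_i/i\to1$ a.s. Put $Y_i=F^{-1}(V_i)$.

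We use the following fact (Popov and Teixeira (2015), Proposition 4.1). If $p$ is a probability density on $(0,1)$, the minimum $\xi=\min_i\Gamma_i/p(V_i)$ is a.s. attained at a single index $i^*$. The variables $V_{i^*}$ and $\xi$ are independent, the first with density $p$ and the second standard exponential. The points $(V_i,\Gamma_i-\xi p(V_i))$, $i\ne i^*$, form a unit Poisson process independent of $(V_{i^*},\xi)$.

Draw $(U_j,j\le0)$ from its law, independently of the Poisson process. At step $j\ge1$, apply this fact to the remaining points with the density $q_j=q(\,\cdot\,;U_{j-1},U_{j-2},\dots)$. Let $\xi_j$ be the minimum, let $\pi(j)$ be the original index of the selected point, and put $U_j=V_{\pi(j)}$.

The resulting sequence $\{U_j\}$ has the required law, and the $\xi_j$ are i.i.d. standard exponential variables independent of it. Define

$$L_n(s)=\sum_{j=1}^n\xi_jq_j(s).$$

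By construction,

$$\{\pi(1),\dots,\pi(n)\}=\{i:\Gamma_i\le L_n(V_i)\},\qquad\Gamma_{\pi(j)}=L_j(U_j).\tag{2.9}$$

An ergodic sequence and an independent i.i.d. sequence are jointly ergodic. Apply the ergodic theorem to the products of $\xi_j$ with the shifts of $q_G^\pm$. For each $G$ in Lemma 2.4 we get, a.s.,

$$1-\varepsilon\le\liminf_n\inf_G\frac{L_n}n\le\limsup_n\sup_G\frac{L_n}n\le1+\varepsilon.$$

Let $\varepsilon\downarrow0$ and $J\uparrow(0,1)$ along sequences. Outside a fixed countable set, which a.s. contains no $V_i$, we obtain

$$L_n(s)/n\to1\quad\text{uniformly on compact subsets of }(0,1),\text{ a.s.}\tag{2.10}$$

In particular every Poisson point is eventually selected, so $\pi$ is a permutation. Both assertions now follow from (2.9), (2.10) and $\Gamma_i/i\to1$. ∎

**Theorem 2.6:** *Let $\{X_n\}$ be as in Theorem 2.5, and let $\{Y_n\}$ be i.i.d. with distribution $F$. Let $g_n\ge0$ be measurable functions vanishing off one interior interval, with $Eg_n(X_1)\to\theta<\infty$. Then*

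$$\frac1n\sum_{j=1}^ng_n(X_j)\to\theta\ \text{ a.s.}\quad\text{if and only if}\quad\frac1n\sum_{j=1}^ng_n(Y_j)\to\theta\ \text{ a.s.}$$

**Proof:** Use the preceding construction and put

$$Z_n(t)=\frac1n\sum_{i:\,\Gamma_i\le tn}g_n(Y_i),\qquad t>0.$$

Then $EZ_n(t)\to t\theta$. By superposition of Poisson processes, for fixed $t,t'$,

$$\{Z_n(t+t')\}_{n\ge1}\ \overset{d}=\ \{Z_n(t)+Z_n'(t')\}_{n\ge1},\tag{2.11}$$

where $Z'$ is an independent copy of $Z$.

Let $W_n$ be either of the two averages in the theorem. By (2.9), (2.10) and $\Gamma_n/n\to1$, for each $\varepsilon\in(0,1)$ we have $Z_n(1-\varepsilon)\le W_n\le Z_n(1+\varepsilon)$ eventually, a.s. It suffices to show that $W_n\to\theta$ a.s. is equivalent to

$$Z_n(t)\to t\theta\quad\text{a.s., for every }t>0.\tag{2.12}$$

The two bounds on $W_n$ show that (2.12) is sufficient. Conversely, if $W_n\to\theta$ a.s., then for every $\varepsilon\in(0,1)$

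$$\limsup_nZ_n(1-\varepsilon)\le\theta\le\liminf_nZ_n(1+\varepsilon)\quad\text{a.s.}\tag{2.13}$$

Bounded convergence gives $E(\theta-Z_n(1+\varepsilon))_+\to0$. Since $E|Z-EZ|=2E(EZ-Z)_+$,

$$\limsup_nE|Z_n(1+\varepsilon)-EZ_n(1+\varepsilon)|\le2\varepsilon\theta.$$

By (2.11) and Jensen's inequality, $E|Z_n(t)-EZ_n(t)|$ is nondecreasing in $t$. Hence $Z_n(t)\to t\theta$ in probability for $t\le1$.

Now fix $t\in(0,1)$ and $\varepsilon<\min(t,1-t)$. Condition on $\{Z_n(t)\}$ and choose a subsequence attaining its upper limit. Along a further subsequence, $Z_n'(1-\varepsilon-t)\to(1-\varepsilon-t)\theta$ a.s. So (2.11) and (2.13) give $\limsup_nZ_n(t)\le(t+\varepsilon)\theta$. Thus $\limsup_nZ_n(t)\le t\theta$ a.s. for every $t<1$.

Apply this bound to $Z_n'(1+\varepsilon-t)$ and use the other half of (2.13). We get

$$\liminf_nZ_n(t)\ge\theta-(1+\varepsilon-t)\theta\quad\text{a.s.}$$

Letting $\varepsilon\downarrow0$ proves (2.12) for $t<1$, and (2.11) extends it to all $t$. ∎

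It remains to relate (N) to the usual covariance conditions. For $k\ge1$ put

$$H_k(u,v)=\operatorname{Cov}(1\{U_0>u\},1\{U_k>v\}),\qquad\gamma_k=\sup_{u,v}H_k(u,v).$$

**Lemma 2.7:** *(i) If $EX_0^2<\infty$, then $\gamma_k\le c\operatorname{Cov}(X_0,X_k)$, with $c$ depending only on $F$. This needs only that $(X_0,X_k)$ be TP₂.*

*(ii) If the sequence is MTP₂ and $\sum_k\gamma_k<\infty$, then $\mathcal T$ is trivial, so that (N) holds.*

**Proof:** (i) By (P3), $H_k$ is concave in each variable, and it vanishes on the boundary of the unit square. Hence

$$H_k(u,v)\ge\gamma_k\min(u,1-u)\min(v,1-v).$$

Hoeffding's identity gives

$$\operatorname{Cov}(X_0,X_k)=\iint H_k(F(x),F(y))\,dx\,dy\ge\gamma_k\Big(\int\min(F,1-F)\,dx\Big)^2.$$

(ii) Let $A=\bigcap_{i\in T}\{U_i>u_i\}$ with $T$ finite, and take $-m<\min T$. Discretize finitely many $U_j$, $j\le-m$, with $1/2$ as a cut point, and reveal them one at a time. Consider the step at which the value $t$ belonging to $U_j$ is revealed, the earlier values being $\omega$.

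By (P3), $\varphi(\omega,t)=P(A\mid\omega,t)$ extends to a nondecreasing function on the whole product. Let $t^*$ be the first interval above $1/2$, and put $\psi(\omega)=\varphi(\omega,t^*)$ and $\tau=\operatorname{sign}(U_j-1/2)$. Since $E\tau=0$, (P2) gives $E\tau\psi\ge0$. Therefore

$$E|\varphi-E(\varphi\mid\omega)|\le2E|\varphi-\psi|=2E\tau(\varphi-\psi)\le4\operatorname{Cov}(1_A,1\{U_j>1/2\}).$$

The function $\sum_{i\in T}1\{U_i>u_i\}-1_A$ is nondecreasing, so the last covariance is at most $\sum_{i\in T}\gamma_{i-j}$. Adding over the steps and passing to the limit,

$$E|P(A\mid\mathcal F_{-m})-P(A)|\le4\sum_{i\in T}\sum_{j\le-m}\gamma_{i-j}\to0\qquad(m\to\infty).$$

Thus $\mathcal T$ is independent of all such $A$. These events form a generating π-system, so $\mathcal T$ is trivial. ∎

**Remark 2.8:** Part (ii) uses Newman's (1980) comparison with a dominating sum, and is close in spirit to the influence bounds of Graham and Grimmett (2006).

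Summability is not necessary for (N). Consider the Gaussian sequence with spectral density $(1-\cos\lambda)^{-a}$, $0<a<1/2$. Its tail is trivial and its covariances are of order $k^{2a-1}$. The function $1-(1-\cos\lambda)^a$ is the characteristic function of the step of a transient symmetric random walk. The covariance is proportional to the Green function of that walk, so the sequence is MTP₂. We do not decide here whether (N) follows from ergodicity and total positivity alone.

## 3 Applications

Let $\{X_n\}$ be strictly stationary with marginal density $f$. Let $K$ be a Borel probability density, let $h_n>0$ tend to zero, and put

$$f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big).$$

Write $\tilde f_n$ for the same estimator computed from i.i.d. observations with density $f$. The following conditions will be used as indicated.

**(A₁)** The sequence is MTP₂ and satisfies (N).

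**(A₂)** The sequence is ergodic, every pair $(X_0,X_k)$ is TP₂, and $\gamma_k\to0$.

**(A₃)** $|y|K(y)\to0$ as $|y|\to\infty$.

**(A₄)** $K$ is bounded, Riemann integrable and compactly supported.

**Theorem 3.1:** *Suppose that (A₁) holds.*

*(i) Assume (A₃), and let $x$ be a continuity point of $f$ with $0<F(x)<1$. Then $f_n(x)\to f(x)$ a.s. if and only if $\tilde f_n(x)\to f(x)$ a.s. In particular, $f_n(x)\to f(x)$ a.s. if $K$ is bounded and $nh_n/\log n\to\infty$.*

*(ii) Assume (A₄) and $nh_n/\log n\to\infty$. If $f$ is continuous on a neighbourhood of an interior interval, then a.s. $f_n\to f$ uniformly on that interval.*

*(iii) $\int|f_n-f|\to0$ a.s. if and only if $nh_n\to\infty$.*

**Proof:** (i) Choose $\delta>0$ such that $[x-\delta,x+\delta]$ is an interior interval on which $f$ is bounded. Put

$$g_n(y)=h_n^{-1}K((x-y)/h_n)\,1\{|x-y|\le\delta\}.$$

By dominated convergence, $Eg_n(X_1)\to f(x)$. Observations outside the interval contribute at most

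$$\delta^{-1}\sup_{|z|>\delta/h_n}|z|K(z)\to0$$

to either estimator. Theorem 2.6 now gives the equivalence.

If $K$ is bounded, then both $\sup g_n$ and $Eg_n^2(Y_1)$ are $O(1/h_n)$. By Bernstein's inequality, the i.i.d. average deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-c_\varepsilon nh_n)$, where $c_\varepsilon>0$. This is summable when $nh_n/\log n\to\infty$.

(ii) Apply Bernstein's inequality and the Borel–Cantelli lemma to the uniform variables $F(Y_i)$ and the intervals with endpoints in $n^{-1}\mathbb Z$. For each $\varepsilon>0$ there is then a constant $c_\varepsilon$ such that, a.s. for all large $n$ and all intervals $I$,

$$\Big|\#\{i\le n:Y_i\in I\}-n\int_If\Big|\le\varepsilon n\int_If+c_\varepsilon\log n.$$

Since $\varepsilon$ is arbitrary, (2.8) gives the same statement for the $X_j$ and all subintervals of a fixed interior interval. Now bound $K$ above and below by nonnegative step functions with nearly equal integrals, and use the uniform continuity of $f$ near the given interval.

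(iii) In the coupling of Theorem 2.5,

$$\int|f_n-\tilde f_n|\le\frac2n\,\#\{j\le n:\pi(j)>n\}.$$

Apart from a bounded number of exceptions, an index counted on the right has $j>(1-\varepsilon)n$ or $X_j\notin[\alpha,\beta]$. By the ergodic theorem, the upper limit of the right side is at most $2(\varepsilon+F(\alpha)+1-F(\beta))$, which can be made arbitrarily small. Finally, Devroye (1983) proved, for any densities $f$ and $K$, that $\int|\tilde f_n-f|\to0$ a.s. if and only if $h_n\to0$ and $nh_n\to\infty$. ∎

**Remark 3.2:** Part (i) covers $h_n=n^{-a}$ for every $0<a<1$ and every bounded kernel satisfying (A₃), with no differentiability of $K$ or $f$. Since it is an equivalence, it also transfers sharper pointwise criteria for independent samples, under their own hypotheses on $K$ and $h_n$. An example is the condition $nh_n/\log\log n\to\infty$ of Deheuvels (1974).

**Remark 3.3:** Association cannot replace total positivity. If the $Y_j$ are i.i.d. exponential, the sequence $\min(Y_j,Y_{j+1})$ is associated and 1-dependent. It has ties, so it is not a rearrangement of an i.i.d. exponential sequence.

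Consistency can also fail, for any prescribed $h_n\to0$. Let $X_j=\sum_{i\ge1}2^{-i}\eta_{ij}$, where the rows $\{\eta_{ij}\}_j$ are independent stationary symmetric Markov chains on $\{0,1\}$. Choose their switching probabilities $p_i\in(0,1/2]$ so that $np_i\le1/8$ whenever $h_n\ge2^{-i-2}$. The sequence is associated, with uniform marginal. Its tail is trivial, because the rows are independent and each is mixing.

Take $K=\frac12 1_{[-1,1]}$. For large $n$ choose $i\ge2$ with $2^{-i-2}\le h_n<2^{-i-1}$. If $|X_j-1/2|\le h_n$, then $\eta_{ij}=\eta_{i+1,j}$. With probability at least $3/8$, these two digits differ at time $1$ and neither changes up to time $n$. Hence $P(f_n(1/2)=0)\ge3/8$.

For consistency at almost every point, (N) can be dispensed with and only the pairs need to be totally positive.

**Theorem 3.4:** *Suppose that (A₂) holds and $nh_n\ge(\log n)^3$ for all large $n$. Under (A₄), $f_n(x)\to f(x)$ a.s. for Lebesgue almost every $x$ with $f(x)>0$. For every probability density $K$, $\int|f_n-f|\to0$ a.s.*

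**Proof:** Fix $J=[a,b]\subset(0,1)$, and put $J_-=(0,a)$ and $J_+=(b,1)$. Since $\gamma_k\to0$, there are $\kappa>0$ and $k_0$ such that, for $k\ge k_0$, the pair $(U_0,U_k)$ falls in each of $J_-\times J_+$ and $J_+\times J_-$ with probability at least $\kappa$.

Fix such a $k$ and write $P_I(T)=P(U_k\in T\mid U_0\in I)$. For intervals $I,T\subset J$, apply (1.1) to the cells $I\times T$ and $J_-\times J_+$. This gives $P_I(T)\le|T|/\kappa$. By (P3), $P_I(J_+)$ is nondecreasing in $I$, $P_I(J_-)$ is nonincreasing, and both are at least $\kappa$. For $I<I'$ in $J$, (1.1) also gives

$$P_I(T)\frac{P_{I'}(J_-)}{P_I(J_-)}\le P_{I'}(T)\le P_I(T)\frac{P_{I'}(J_+)}{P_I(J_+)}.$$

Consequently

$$|P_{I'}(T)-P_I(T)|\le\kappa^{-2}|T|\,\Delta(I,I'),\tag{3.1}$$

where $\Delta(I,I')=P_{I'}(J_+)-P_I(J_+)+P_I(J_-)-P_{I'}(J_-)$.

Let $\mathcal D_m$ be the family of dyadic intervals of length $2^{-m}$ contained in $J$. For $C\in\mathcal D_m$ with halves $C^-<C^+$, put $\psi_C=2^m(1_{C^+}-1_{C^-})$. By (3.1) and monotonicity,

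$$\sum_{C\in\mathcal D_m}|E\psi_C(U_0)\psi_C(U_k)|\le\frac1{2\kappa^2}\sum_{C\in\mathcal D_m}\Delta(C^-,C^+)\le\kappa^{-2}.$$

For the lags below $k_0$ use $E\psi_C^2(U_0)=2^m$. Writing $A_n\psi=n^{-1}\sum_{j=1}^n\psi(U_j)$, we obtain

$$\sum_{C\in\mathcal D_m}E(A_n\psi_C)^2\le c\,(4^m/n+1).\tag{3.2}$$

Let $N_m$ be the least power of two not smaller than $2^mm^{5/2}$, and put $\psi_C^*=\sup_{l\ge1}|A_{lN_m}\psi_C|$. The $L^2$ maximal ergodic inequality for the shift by $N_m$ gives $E(\psi_C^*)^2\le4E(A_{N_m}\psi_C)^2$.

For a positive integer $B$, let $\Psi_m(u)$ be the largest $\psi_C^*$ over those $C\in\mathcal D_m$ within distance $B2^{-m}$ of $u$, or zero if there are none. By (3.2),

$$E\int_0^1\Psi_m^2(u)\,du\le(2B+1)2^{-m}\sum_{C\in\mathcal D_m}E(\psi_C^*)^2\le c_B\,m^{-5/2}.$$

Since $\sum m^{-5/4}<\infty$, for almost every $u$ we have a.s. $\sum_m\Psi_m(u)<\infty$ for all $B$. Fix such a $u\in(a,b)$.

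Put $D_n(I)=A_n1_I/|I|$, so that $D_n(C^\pm)=D_n(C)\pm A_n\psi_C$. Let $I\in\mathcal D_m$ lie within $B2^{-m}$ of $u$, and let $I'$ be its dyadic ancestor of length $2^{-l}$, where $l\le m$ is large. A multiple $n$ of $N_m$ is a multiple of every earlier $N_i$. For such $n$,

$$|D_n(I)-D_n(I')|\le\sum_{i\ge l}\Psi_i(u).$$

For fixed $l$, the ergodic theorem gives $D_n(I')\to1$ for each of the finitely many possible $I'$. The right side tends to zero as $l\to\infty$. A general $n$ lies between consecutive multiples of $N_m$, and counts are nondecreasing in $n$. Therefore, a.s.,

$$\max_I|D_n(I)-1|\to0\qquad\text{as }m\to\infty\text{ and }n/N_m\to\infty,\tag{3.3}$$

the maximum being over $I\in\mathcal D_m$ within $B2^{-m}$ of $u$.

Let $J\uparrow(0,1)$. Since $F(X_0)$ is uniform, for almost every $x$ with $f(x)>0$ we have both (3.3) at $u=F(x)$ and $F'(x)=f(x)$. For $y<z$, the interval $(F(x+yh_n),F(x+zh_n)]$ lies within $O(h_n)$ of $u$, and its length is asymptotic to $f(x)(z-y)h_n$.

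Approximate it from inside and outside by unions of dyadic intervals of length $2^{-m}\in(\varepsilon h_n/2,\varepsilon h_n]$. The bandwidth condition gives $n/N_m\to\infty$. Using (3.3) and then letting $\varepsilon\downarrow0$,

$$\frac1{nh_n}\#\{j\le n:x+yh_n<X_j\le x+zh_n\}\to f(x)(z-y)\quad\text{a.s.}$$

Bounding $K$ by step functions proves the first assertion.

Under (A₄), Fubini's theorem and dominated convergence now give $\int|f_n-f|=2\int(f-f_n)_+\to0$ a.s. Replacing $K$ by another density $K'$ changes $f_n$ by at most $\int|K-K'|$ in $L^1$. Kernels satisfying (A₄) are $L^1$-dense among probability densities, so the second assertion follows. ∎

**Remark 3.5:** A stationary associated sequence with finite variance and covariances tending to zero is ergodic (Newman (1984)). By Lemma 2.7(i), it satisfies (A₂) as soon as its pairs are TP₂. This includes every square-integrable stationary MTP₂ sequence, and every nonnegatively correlated stationary Gaussian sequence, whose covariances tend to zero, however slowly.
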